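\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\EMP}{\texttt{ExpMechPooled}}
\newcommand{\Split}{\texttt{SplitSelect}}

\title{The Optimal Width of Non-parametric Differentially Private\\ Confidence Intervals for the Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private confidence interval must absorb both sampling error and the error introduced for privacy. We ask whether, for the median, the two have to be added or can be combined in quadrature, like independent noises. The answer depends on whether the two tails of the interval are controlled separately. Let $N$ be the ratio of range to granularity, and put $B=\ln N/\eps$ under pure differential privacy and $B=\sqrt{\ln N/\rho}$ under concentrated differential privacy. Measured in ranks, the classical interval has width about $z\sqrt n$. For large ranges and $n^{1/4}\ln^3n\le B=o(\sqrt n)$, we prove that the minimax expected width of a valid non-parametric private interval is $z\sqrt{n+(1+o(1))B^2}$. For equal-tailed intervals it is $z\sqrt n+(1+o(1))B$. Thus privacy costs the equivalent of $B^2$ observations, while equal tails raise the cost to order $B\sqrt n$. One new algorithm attains both widths. Our coverage analysis also narrows the intervals of the standard exponential mechanism.
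\end{abstract}

\section{Introduction}

Medians of skewed variables such as income are normally published with a margin of error. If the release is protected by differential privacy (DP), that margin has to reflect the randomness of the protection as well as that of the sample. An agency planning such a release needs to know how much wider its intervals must become, or equivalently how many more records it must collect.

Drechsler, Globus-Harris, McMillan, Sarathy and Smith~\cite{DGMSS} constructed private intervals for the median that are valid in finite samples for every continuous population. One of their main findings is that a joint analysis of the two errors gives narrower intervals than a union bound over them. Even so, the errors still add. Their exponential mechanism moves each target rank outwards by an amount of the order of its worst-case rank error.

We ask how far a joint analysis can go. If the privacy error were independent centered noise, then variances would add, and a small privacy error would be almost free. For the median it is not such a noise. It depends on the data and can have a bias as large as the error itself. We show that the errors can nevertheless be combined in quadrature, once a second union bound is removed: the one over the two tails of the interval. With $B$ as in the abstract, and in the regime~\eqref{regime} below, our findings are as follows.

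\begin{itemize}
\item The minimax expected width is $z\sqrt{n+(1+o(1))B^2}$ ranks, under both pure and concentrated DP. As a fraction of the sample, this is the width of the classical interval after discarding $(1+o(1))B^2$ records. Under concentrated DP, privacy therefore costs asymptotically $\ln N/\rho$ records.
\item If each tail must have probability at most $\alpha/2$, the minimax width is $z\sqrt n+(1+o(1))B$. This corresponds to discarding $(2+o(1))B\sqrt n/z$ records, which is more by an unbounded factor. The three basic algorithms of~\cite{DGMSS} all have equal tails, so no tuning that preserves this property can make them optimal.
\item A new algorithm, \Split, attains both widths. It is valid for every population whose median lies in the given range, including populations with atoms.
\item The coverage analysis is also useful outside this regime. For the ordinary exponential mechanism with rank error $K=o(\sqrt n)$, it reduces the outward shift of the targets from order $K$ to $O(1+K^2/\sqrt n)$.
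\end{itemize}

Section~\ref{sec:prelim} gives definitions and discusses earlier work. Section~\ref{sec:design} states the main theorem and the coverage analysis. Section~\ref{sec:alg} describes the algorithms and Section~\ref{sec:lower} the matching lower bounds. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

Two datasets of size $n$ are neighbors if one is obtained from the other by replacing a record.

\begin{definition}[\cite{DMNS,BS}]
A mechanism $M$ is $\eps$-DP if $\Pr(M(d)\in E)\le e^{\eps}\Pr(M(d')\in E)$ for all neighbors $d,d'$ and events $E$. It is $\rho$-concentrated DP ($\rho$-CDP) if the R\'enyi divergences satisfy $D_a(M(d)\|M(d'))\le a\rho$ for all neighbors and all $a>1$.
\end{definition}

We use the following facts from~\cite{DMNS,BS}. Both parameters add under adaptive composition. An $\eps$-DP mechanism is $\eps^2/2$-CDP. For datasets differing in $c$ records, the definitions hold with $c\eps$ and $c^2\rho$. Finally, sampling an output with probability proportional to $e^{f}$ is $\eps$-DP if replacing a record changes $f$ by at most $\eps/2$~\cite{MT}.

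\subsection{Confidence Intervals for the Median}

The data $d$ are $n$ i.i.d.\ draws from a population $P$, and $\rank(x)$ is the number of records that are at most $x$. As in~\cite{DGMSS}, a range for the median is known. We scale it to $[0,1]$. Fix $\alpha\in(0,1)$, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$ and $\sigma=\sqrt n/2$.

\begin{definition}
A mechanism $M(d)=[L,U]$ is \emph{valid} if $\Pr(m<L)+\Pr(m>U)\le\alpha$ for every distribution $P$ and every median $m\in[0,1]$ of $P$. It is \emph{equal-tailed} if each of the two probabilities is always at most $\alpha/2$.
\end{definition}

We measure width in ranks, the scale on which the classical order-statistic interval has width $z\sqrt n+O(1)$ for every continuous population. A private interval cannot have small rank width on arbitrarily concentrated populations, so we fix a granularity $1/N$. Let $\calP_N$ be the set of distributions on $[0,1]$ with density at most $N$, and define
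\[
W(M)=\sup_{P\in\calP_N}\E\,\#\{i:d_i\in M(d)\}.
\]
Let $W^*$ be the infimum of $W(M)$ over valid private mechanisms, and $W^*_{\rm eq}$ the infimum over equal-tailed private mechanisms. We treat both notions of privacy together by writing
\[
(\tau,B)=\Big(\eps,\ \frac{\ln N}{\eps}\Big)\ \text{ for $\eps$-DP},\qquad
(\tau,B)=\Big(\sqrt\rho,\ \sqrt{\frac{\ln N}{\rho}}\Big)\ \text{ for $\rho$-CDP},\qquad b=\frac{B}{\sqrt n}.
\]
The parameters may depend on $n$. Our sharp results assume that, as $n\to\infty$,
\begin{equation}\label{regime}
\tau\le1,\qquad \frac{\tau B}{\ln n}\to\infty,\qquad n^{1/4}\ln^3n\le B=o(\sqrt n).
\end{equation}
In particular $\ln N/\ln n\to\infty$ and $\ln N=o(n)$. Section~\ref{sec:regime} discusses these conditions.

Let $\cv(t)$ be the $1-\alpha$ quantile of $|\calN(t,1)|$. It increases with $t\ge0$. Expanding $\Phi(\cv-t)+\Phi(\cv+t)=2-\alpha$ around $t=0$ gives
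\begin{equation}\label{cv}
\cv(t)=z\big(1+t^2/2+O(t^4)\big).
\end{equation}

\subsection{Related Work}

The closest work is~\cite{DGMSS}, which proves validity and compares widths experimentally, without lower bounds. Later methods based on resampling~\cite{CDK,SSVL,PSLM} apply to the median under regularity conditions on the population. The intervals of~\cite{SDY,HLZKH} have rank width of order $\ln N/\eps$, but they cover the sample median and so involve no sampling error. Karwa and Vadhan~\cite{KV} give intervals for a Gaussian mean that are optimal up to logarithmic factors. Awan and Slavkovi\'c~\cite{AS} find optimal private binomial tests, which handle one hypothesized median at a time. For point estimates of quantiles, rank errors $O(\ln N/\eps)$ and $O(\sqrt{\ln N\ln\ln N/\rho})$ are standard~\cite{Smith,HLY}. Combining such guarantees with the classical interval gives an excess width of order at least $B$. We know of no earlier result giving an excess $o(B)$, determining the optimal excess, or separating equal-tailed from general private intervals.

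Several of our tools are borrowed. The critical value $\cv$ is the usual one for normal estimates with bounded bias~\cite{Donoho,AK} and for partially identified parameters~\cite{IM}. Cancellation between two tails is familiar from Edgeworth expansions~\cite{Hall}, and the comparison of procedures by lost observations is the deficiency of Hodges and Lehmann~\cite{HL}. Reducing a large range by a private partition goes back at least to~\cite{DNRR}. Our partition follows PrivTree~\cite{ZXX} in splitting nodes at random and releasing only the tree, but uses a different splitting rule to reach the sharp constant. The lower bound combines a packing argument~\cite{HT,BS} with Pratt's link between width and testing~\cite{Pratt}.

\section{Designing Narrow DP Confidence Intervals}\label{sec:design}

\subsection{Roadblocks and the optimal width}

We first describe the obstacle informally. Suppose that the population consists of narrow clusters at unknown positions, each contributing slightly fewer than $B$ records. A private mechanism cannot place an endpoint inside such a cluster. It must include or exclude the cluster as a whole, although the median could be at either edge. The middle rank of the cluster containing the median is approximately $\calN(n/2+y,\sigma^2)$, with an unknown offset $|y|\le B/2$.

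An equal-tailed interval has to guard against $y=B/2$ in one tail and against $y=-B/2$ in the other. This takes a half-width of $z\sigma+B/2$. But a given population has only one offset, and what that offset adds to one tail it removes, to first order, from the other. If the tails are pooled, a half-width of $\sigma\cv(b)$ suffices. Our main theorem says that this example determines the answer.

\begin{theorem}\label{main}
Under~\eqref{regime}, for both $\eps$-DP and $\rho$-CDP,
\[
W^*=z\sqrt{n+(1+o(1))B^2},\qquad W^*_{\rm eq}=z\sqrt n+(1+o(1))B .
\]
\end{theorem}

The theorem follows from Theorems~\ref{upper} and~\ref{lower} below, by using~\eqref{cv} and letting $\eta\to0$.

\subsection{Accounting for both tails together}

Let $Q_k$ be a private estimate of the point of rank $k$. Whether $Q_k$ falls to the left of the median $m$ is in doubt only when $k$ is close to $\rank(m)$. For many mechanisms the outcome then depends only on the records near $m$. These are the same records whichever endpoint is in doubt, so both tails see the same offset.

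\begin{definition}\label{local}
Let $P$ be continuous with median $m$, and put $R=\rank(m)$. Suppose that the law of $Q_k$, for real $k$, depends on $d$ and on auxiliary coins $\zeta$ independent of $d$. Write $H(k)=\Pr(Q_k\le m\mid d,\zeta)$. The family is \emph{$(K,\ell)$-local} if there is a function $H^\circ$, determined by $\zeta$ and the $\ell$ records nearest to $m$ on each side, such that with probability at least $1-2/n$:
\begin{enumerate}
\item[(i)] $H$ is nonincreasing on $[n/4,3n/4]$;
\item[(ii)] $H(R-K)\ge1-1/n$ and $H(R+K)\le1/n$;
\item[(iii)] $|H(R+y)-H^\circ(y)|\le1/n$ for all $|y|\le K$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{pool}
Let $(Q_k)$ be $(K,\ell)$-local, with $K\le\sqrt n$ and $\ln n\le\ell\le\sqrt n$, and put $K'=K+7\sqrt{\ell\ln n}$. Let $0\le w\le n/8$, and let $k_L$ and $k_U$ be within $1$ of $n/2-w$ and $n/2+w$. Then
\[
\Pr(Q_{k_L}>m)+\Pr(Q_{k_U}\le m)\le\Pr\big(|\calN(K',\sigma^2)|>w\big)+O(n^{-1/2}).
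\]
Each term on the left is at most $\Pr(\calN(K',\sigma^2)>w)+O(n^{-1/2})$. The implied constants are absolute.
\end{lemma}

Hence there is a constant $C_\alpha$ such that, for large $n$, the half-widths
\begin{equation}\label{halfwidth}
w=\sigma\cv(K'/\sigma)+C_\alpha\qquad\text{and}\qquad w=z\sigma+K'+C_\alpha
\end{equation}
give, respectively, total error at most $\alpha$ and error at most $\alpha/2$ in each tail. Larger values of $w$ do so as well.

\section{Algorithms}\label{sec:alg}

Both algorithms begin by smoothing the data, in the spirit of~\cite[Appendix A]{DGMSS}. To \emph{jitter at scale} $\theta\in(0,1)$, clip each record $x$ to $[0,1]$ and replace it by $(1-\theta)x+\theta x'$, where $x'$ is a fresh uniform variable on $[0,1]$. The jittered population has density at most $1/\theta$. It has a median within $\theta$ of any given median of $P$ in $[0,1]$. Each algorithm draws $Q_{k_L}$ and $Q_{k_U}$ from the jittered data and returns the interval between them, extended by $\theta$ on both sides. It therefore suffices to prove privacy and coverage for the jittered data.

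\subsection{Confidence intervals based on the exponential mechanism, \EMP}

After jittering at scale $\theta$, draw $Q_k$ from the density on $[0,1]$ proportional to $\exp(-\eps|\rank(x)-k|/4)$, at the targets $k=n/2\pm w$. Apart from using jitter in place of a widened utility function, this is the mechanism of~\cite{DGMSS}. The new ingredient is the choice of $w$.

\begin{theorem}\label{em}
Let $\eps\le1$, and suppose that $K=1+(4/\eps)\ln(n^6/\theta)$ is $o(\sqrt n)$. For large $n$, \EMP\ is $\eps$-DP and valid with a half-width $w=z\sigma+O(1+K^2/\sqrt n)$. The implied constant depends only on $\alpha$.
\end{theorem}

This result does not assume~\eqref{regime}. For fixed $\eps$ and $\theta$ and large $n$, the targets differ from the non-private ones by a constant that depends on neither the privacy budget nor the range.

\subsection{Confidence intervals based on a random partition, \Split}

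The optimal algorithm spends almost all of its budget on cutting the range into pieces of at most about $B$ records. It uses the rest to round each target to a nearby cut. Fix a small constant $\eta>0$, jitter at scale $\theta=1/(Nn^4)$, and put
\[
\kappa=\eta\tau,\qquad D=\lceil\log_2(Nn^{13})\rceil,\qquad s=4B/\kappa,\qquad \Lambda=(Bn)^{1/3}.
\]
Under~\eqref{regime} we have $B=o(\Lambda)$, $\Lambda=o(\sqrt n)$ and $s\ln n=o(B^2)$.

\paragraph{Splitting.}
Let $h$ be the positive decreasing function with $h(0)=\ln2$ and
\[
h'=-\min\{\kappa h,\ g(h)\},\qquad
g(h)=\begin{cases}(1-4\eta)\eps/D&\text{for $\eps$-DP},\\[2pt] 2\sqrt{(1-4\eta)\rho h/D}&\text{for $\rho$-CDP}.\end{cases}
\]
Give each dyadic interval $v$ of depth less than $D$ an independent uniform coin $\zeta_v\in[0,1]$, and let $c_v$ be the number of records in $v$. Starting from $[0,1]$, bisect $v$ if $\zeta_v\le e^{-h(c_v)}$, and then recurse on both halves. The endpoints of the resulting pieces are the \emph{cuts}. An empty interval splits with probability exactly $1/2$, which keeps the tree small.

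\paragraph{Selecting.}
Let $\psi(y)=y^2/2$ for $|y|\le B$ and $\psi(y)=B|y|-B^2/2$ otherwise. Let $\chi$ be the triangular probability density on $[-\Lambda,\Lambda]$. Define
\[
V(k)=s\ln\sum_{\text{cuts }x}e^{-\psi(\rank(x)-k)/s},\qquad \Delta=-(V*\chi)' .
\]
The estimate $Q_k$ is the cut $x$ with probability proportional to $e^{-\psi(\rank(x)-k-\Delta(k))/s}$. As in Tweedie's formula~\cite{Efron}, $V'$ is essentially the bias caused by rounding. The small shift $\Delta$ removes the local average of this bias, so that it does not affect the constant in Theorem~\ref{main}.

\paragraph{Targets.}
Let $\upsilon$ be the sum of two independent uniform variables on $[-1/2,1/2]$. Use the targets $n/2\pm w+\upsilon$, where $w=\sigma\cv((1+12\eta)b)$ in the pooled version and $w=\sigma(z+(1+12\eta)b)$ in the equal-tailed version.

\begin{theorem}\label{upper}
Assume~\eqref{regime}. For every small enough $\eta$ and all large $n$, \Split\ is $\eps$-DP (respectively $\rho$-CDP). The pooled version is valid and the other version is equal-tailed. Both satisfy $W\le2w+o(B^2/\sqrt n)$.
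\end{theorem}

\subsection{A note on the parameter regime}\label{sec:regime}

The condition $B=o(\sqrt n)$ says that the privacy error is of smaller order than the sampling error. The lower limit on $B$ is natural up to logarithms: at $B=n^{1/4}$ the excess width $zB^2/(2\sqrt n)$ is of constant order, as small as the effect of rounding a rank. The condition on $\tau B$ asks for a large range, namely $\ln N\gg\ln n$ under pure DP and $\ln N\gg\ln^2n$ under CDP. It makes the cost of choosing among the cuts negligible next to the cost of finding them. For example, $\ln N=\ln^3n$ and $\tau=n^{-1/3}$ satisfy~\eqref{regime} in both cases.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{lower}
Assume~\eqref{regime} and fix a small $\eta>0$. Every valid private mechanism satisfies
\[
W(M)\ge\sqrt n\,\cv((1-3\eta)b)-O(\ln^5n),
\]
and every equal-tailed private mechanism satisfies $W(M)\ge z\sqrt n+(1-3\eta)B-O(\ln^5n)$. Both bounds hold even if coverage is required only on $\calP_N$.
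\end{theorem}

The proof uses the hidden clusters of Section~\ref{sec:design}. The difficulty lies in choosing their masses. For a sharp constant, all masses must be close to $B/n$. If they were equal, however, the position of a cluster in the sequence would reveal whether it contains the median. We perturb the log-masses by a small Gaussian field with components at every dyadic scale. The masses stay almost equal, yet the prior carries only as much information about the median as $O(\ln^5n)$ records.

\section{Conclusion}

For private intervals for the median, the optimal way to combine sampling error and privacy error is in quadrature. It is available only when the tails are pooled. A pooled interval does not certify each of its endpoints as a one-sided bound at level $\alpha/2$, and Theorem~\ref{main} gives the exact asymptotic price of that extra guarantee.

Our results have limits. They are asymptotic, and we have not tuned \Split\ for small samples. The sharp constants are proved only under~\eqref{regime}, which leaves out ranges polynomial in $n$ and the case where $B$ is comparable to $\sqrt n$. Finally, the widths are worst-case over $\calP_N$. How much a valid interval can gain at second order by adapting to a smooth population remains open.

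\appendix
\section*{Appendix}

Throughout, $\eta$ is a sufficiently small constant and $n$ is large. Implied constants may depend on $\alpha$ and $\eta$, but never on the population or on the mechanism being bounded. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$, with the same uniformity.

\section{Details: Accounting for both tails together}

\begin{proof}[Proof of Lemma~\ref{pool}]
Replace $H^\circ$ by its running infimum on $[-K,K]$, clip it to $[0,1]$, and extend it by $1$ on the left and $0$ on the right. It is now always nonincreasing. Outside an event of probability $O(1/n)$, conditions (i)--(iii) hold and $R\pm K\in[n/4,3n/4]$. In that case $|H(k)-H^\circ(k-R)|\le1/n$ for all $k\in[n/4,3n/4]$.

Let $J=\sup\{y:H^\circ(y)\ge\zeta'\}$, where $\zeta'$ is a fresh uniform variable on $(0,1)$. Then $|J|\le K$, and for such $k$,
\begin{equation}\label{offset}
\Pr(R+J>k)-O(1/n)\le\Pr(Q_k\le m)\le\Pr(R+J\ge k)+O(1/n).
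\end{equation}
The same variable $J$ serves for both targets.

Take a window around $m$ with $P$-mass $12\ell/n$ on each side. Let $t_-$ and $t_+$ count the records in its two halves, and put $t=t_-+t_+$. By the Chernoff and Hoeffding bounds, with probability $1-O(n^{-2})$ we have $\ell\le t_\pm\le24\ell$ and $|t_--t/2|\le7\sqrt{\ell\ln n}$. Condition on $\zeta$, on $\zeta'$, and on records in the window satisfying these bounds. This fixes $J$. The population has equal mass on the two sides of the window, so conditionally
\[
R+J-\frac n2\ \sim\ y+\Big(\Bin(n-t,\tfrac12)-\frac{n-t}2\Big),\qquad y=J+t_--\frac t2,\qquad|y|\le K'.
\]
By the Berry--Esseen theorem and $t\le48\sqrt n$, this law is within Kolmogorov distance $O(n^{-1/2})$ of $\calN(y,\sigma^2)$. The probability that $\calN(y,\sigma^2)$ falls outside $[-w,w]$ increases with $|y|$, and each of its two tails is at most $\Pr(\calN(K',\sigma^2)>w)$. Moving a target by $1$ costs another $O(n^{-1/2})$. Averaging and applying~\eqref{offset} proves both claims.
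\end{proof}

We will verify condition (i) through the following observation. If $f$ is convex and $k'>k$, then $f(r-k)-f(r-k')$ is nondecreasing in $r$. Laws with weights $e^{-f(\rank(x)-k)}$ therefore have monotone likelihood ratios in $x$ and are stochastically increasing in $k$.

\begin{proof}[Proof of Theorem~\ref{em}]
Each of the two draws is $\eps/2$-DP. The jittered density is at most $1/\theta$, so with probability at least $1-1/n$ consecutive records are at least $\theta/n^3$ apart. On that event, for $1\le k\le n-1$, the conditional probability that $|\rank(Q_k)-k|\ge K$ is at most
\[
\frac{e^{-\eps K/4}}{(\theta/n^3)\,e^{-\eps/4}}=n^{-3}.
\]
Since $|R-n/2|\le n/8$ except with negligible probability, this gives (ii). It also gives (iii) with $\ell=\lceil2K\rceil+1$, if we define $H^\circ$ by restricting the mechanism to $\{x:|\rank(x)-k|<K\}$. Condition (i) holds by the observation above. As $K\ge\ln n$, we have $K'=O(K)$. The theorem follows from~\eqref{halfwidth} and~\eqref{cv}.
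\end{proof}

\section{Details: Confidence intervals based on a random partition, \Split}

Theorem~\ref{upper} is the combination of Lemmas~\ref{priv}, \ref{valid} and~\ref{width}. Records and ranks refer to the jittered data unless we say otherwise.

\subsection{Privacy}

\begin{lemma}\label{priv}
\Split\ is $\eps$-DP (respectively $\rho$-CDP).
\end{lemma}

\begin{proof}
Let $d'$ be obtained from $d$ by replacing $x$ with $x'$. For a tree $T$, put $Z=\ln(\Pr_d(T)/\Pr_{d'}(T))$. The probability of $T$ is a product with a factor $e^{-h(c_v)}$ for each split node and a factor $1-e^{-h(c_v)}$ for each leaf of depth less than $D$. The only factors that can be larger under $d$ belong to the split nodes containing $x$ and to the leaf containing $x'$. By concavity, the ratio for that leaf is at most $h(c)/h(c+1)\le e^\kappa$. Thus
\begin{equation}\label{loss}
Z\le\kappa+\sum_{v\ni x,\ v\text{ split}}\big(h(c_v-1)-h(c_v)\big),
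\end{equation}
and the sum has at most $D$ terms. In the pure case this gives $Z\le(1-3\eta)\eps$.

In the concentrated case, let $X$ be the sum of $h(c_v)$ over the same nodes. The first $j$ nodes on the path to $x$ all split with probability $\exp(-\sum h(c_v))$, the sum being over those $j$ nodes. Hence $\Pr_d(X>t)\le e^{-t}$. From~\eqref{loss}, the bound $h(c-1)\le e^\kappa h(c)$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{twobounds}
Z\le\kappa+\min\big\{2\kappa X,\ 2\sqrt{\rho_1X}\big\},\qquad\rho_1=(1-4\eta)e^{\eta}\rho .
\end{equation}
We show that $\ln\E_de^{\lambda Z}\le\lambda(\lambda+1)(1-\eta)\rho$ for every $\lambda>0$. This says that the tree is $(1-\eta)\rho$-CDP.

Suppose that $\lambda\le1/(4\kappa)$. Since $\E_de^{-Z}=1$, Taylor's theorem gives
\[
\E_de^{\lambda Z}-1=\E_d\big[e^{\lambda Z}-1+\lambda(e^{-Z}-1)\big]
\le\frac{\lambda(\lambda+1)}2\Big(\E_d\big[Z_+^2e^{\lambda Z_+}\big]+\E_{d'}\big[(-Z)_+^2\big]\Big).
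\]
By the first bound in~\eqref{twobounds}, the first expectation on the right is at most $\kappa^2\E_d[(1+2X)^2e^{1/4+X/2}]$. This is at most an absolute constant times $\kappa^2$. The same holds for the second expectation, by exchanging $d$ and $d'$. Since $\kappa^2=\eta^2\rho$, the claim follows for small $\eta$.

Suppose that $\lambda>1/(4\kappa)$. We use $2\lambda\sqrt{\rho_1X}\le(1-\eta)X+\lambda^2\rho_1/(1-\eta)$ and $\E_de^{(1-\eta)X}\le1/\eta$ to get
\[
\ln\E_de^{\lambda Z}\le\lambda\kappa+\ln\frac1\eta+\frac{\lambda^2\rho_1}{1-\eta}
\le\lambda^2\rho\Big(4\eta^2+16\eta^2\ln\frac1\eta+\frac{(1-4\eta)e^\eta}{1-\eta}\Big).
\]
The last bracket is $1-2\eta+o(\eta)$ as $\eta\to0$, so it is at most $1-\eta$ for small $\eta$.

Finally, fix the cuts. Replacing a record changes each rank by at most $1$, hence $V$ by at most $B$, and hence $\Delta$ by at most $B\|\chi'\|_1=2B/\Lambda\le1$. The exponent defining $Q_k$ then changes by at most $2B/s=\kappa/2$. Each of the two selections is therefore $\kappa$-DP, and composition completes the proof.
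\end{proof}

\subsection{Validity}

Put $K=(1/2+4\eta)B$ and $\ell=\lceil2\Lambda\rceil$. For an integer $j$, let $X_j=(d_{(j-\ell+1)},\dots,d_{(j+\ell)})$ be the block of order statistics around rank $j$.

\begin{lemma}\label{structure}
There is an event $\calE$, depending on $(d,\zeta)$ and of probability $1-O(n^{-7})$, on which the following hold for all $k\in[n/4,3n/4]$.
\begin{enumerate}
\item[(a)] $|V|\le B^2$ on $[0,n]$, $|\Delta(k)|\le2B^2/\Lambda$ and $|\Delta'(k)|\le4B^2/\Lambda^2$.
\item[(b)] Given $(d,\zeta)$, the probability that $|\rank(Q_k)-k|\ge K$ is negligible. Up to a negligible error, the mean of $\rank(Q_k)-k$ is $\Delta(k)+V'(k+\Delta(k))$.
\item[(c)] Let $j$ be an integer with $|k-j|\le K$. Up to negligible errors, the values $V(k+y)$ for $|y|\le\Lambda$, the shift $\Delta(k)$ and the law of $Q_k$ are functions of $(\zeta,X_j,k-j)$. These functions do not depend on $j$.
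\end{enumerate}
\end{lemma}

\begin{proof}
The function $h$ falls to $n^{-10}$ by time
\[
\int_{n^{-10}}^{\ln2}\frac{dh}{\kappa h}+\int_0^{\ln2}\frac{dh}{g(h)}.
\]
The first integral is $o(B)$ by~\eqref{regime}. The second equals $D\ln2/((1-4\eta)\eps)$ in the pure case and $\sqrt{D\ln2/((1-4\eta)\rho)}$ in the concentrated case. Since $D\ln2=(1+o(1))\ln N$, we get $h(B_1)\le n^{-10}$ for $B_1=(1+5\eta)B$.

Let $\calE$ be the event that the following three conditions hold:
\begin{itemize}
\item every dyadic interval of depth less than $D$ with $c_v\ge B_1$ has $\zeta_v\le e^{-h(c_v)}$;
\item no dyadic interval of depth $D$ contains two records;
\item there are at most $n^{10}$ cuts.
\end{itemize}
At most $nD$ intervals of depth less than $D$ are nonempty, so the first condition fails with probability at most $Dn^{-9}$. The second fails with probability at most $n^22^{-D}/\theta\le n^{-7}$. Each nonempty node has at most one empty child, and an empty node has on average one descendant at each lower level. The expected number of cuts is thus $O(nD^2)$. As $D=O(n)$, Markov's inequality gives $\Pr(\calE^c)=O(n^{-7})$.

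On $\calE$, the ranks of consecutive cuts differ by less than $B_1$. Every $t\in[0,n]$ is therefore within $B_1/2$ of the rank of a cut, and $-B_1^2/8\le V(t)\le10s\ln n$. This proves (a), because $\Delta=-V*\chi'$ and $\Delta'(k)=-(V(k+\Lambda)-2V(k)+V(k-\Lambda))/\Lambda^2$.

Call a cut \emph{far} from $t$ if its rank differs from $t$ by more than $(1/2+3\eta)B$. The share of the far cuts in the sum defining $V(t)$ is at most $n^{10}\exp(-\eta B^2/(4s))$. This is negligible because $s\ln n=o(B^2)$. Taking $t=k+\Delta(k)$, where $\Delta(k)=o(B)$, gives the first part of (b). For the second part, note that $V'(t)$ is the mean of $\psi'(\rank(Q_k)-t)$, and that $\psi'(y)=y$ for $|y|\le B$.

For (c), delete the far cuts from every sum. This changes $V$, $\Delta$ and the law of $Q_k$ negligibly. What remains involves only cuts whose rank is within $K+\Lambda+B$ of $j$, and it involves their ranks only through the differences from $j$. On $\calE$, the midpoint $x$ of a dyadic interval of depth less than $D$ is a cut exactly when every dyadic interval $v$ with $x$ in its interior has $c_v\ge B_1$ or $\zeta_v\le e^{-h(c_v)}$. This condition is determined by $\zeta$ and the $\lceil B_1\rceil$ records nearest to $x$ on each side. Since $B=o(\Lambda)$, all the records involved belong to $X_j$.
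\end{proof}

\begin{lemma}\label{valid}
The pooled version of \Split\ is valid, and the other version is equal-tailed.
\end{lemma}

\begin{proof}
We check that $(Q_k)$ is $(K,\ell)$-local. On $\calE$, the map $k\mapsto k+\Delta(k)$ is increasing by Lemma~\ref{structure}(a). Since $\psi$ is convex, this gives (i). Part (b) gives (ii), and part (c) with $j=R$ gives (iii). Moreover $\sqrt{\ell\ln n}=o(B)$, so $K'/\sigma\le(1+10\eta)b$. By~\eqref{cv} and $B^2/\sqrt n\to\infty$, the half-widths used by the algorithm exceed those in~\eqref{halfwidth}. Now apply Lemma~\ref{pool} conditionally on $\upsilon$.
\end{proof}

\subsection{Expected width}

Each endpoint can be off by about $B/2$ ranks. We need these errors to average out to $o(B^2/\sqrt n)$, whatever the shape of the population. They do so because the law of $X_j$ varies slowly with $j$.

\begin{lemma}\label{blocks}
For $j\in[n/4,3n/4]$ and any function $f$ with $|f|\le1$,
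\[
\E\big[f(X_{j+1})-f(X_j)\big]=O(n^{-1/2}),\qquad\E\big[f(X_{j+1})-2f(X_j)+f(X_{j-1})\big]=O(n^{-1}).
\]
\end{lemma}

\begin{proof}
By the quantile transform we may take the population to be uniform. Put $i=j-\ell$ and $i'=n-j-\ell$. The density of $X_j$ is $n!\,a^i\bar a^{\,i'}/(i!\,i'!)$, where $a$ is the first coordinate and $1-\bar a$ is the last. Relative to this density, $X_{j+1}$ and $X_{j-1}$ have likelihood ratios
\[
r_+=\frac{i'}{i+1}\cdot\frac a{\bar a},\qquad r_-=\frac i{i'+1}\cdot\frac{\bar a}a,
\]
both with mean $1$. Here $a/\bar a$ is a ratio of independent Gamma variables with shapes $i+1$ and $i'+1$. Hence
\[
\E r_+^2=\frac{(i+2)i'}{(i+1)(i'-1)}=1+O(1/n),
\]
which gives the first bound. Next, $r_++r_--2\ge2\sqrt{r_+r_-}-2\ge-O(1/n)$ pointwise. The left side has mean zero, so $\E|r_++r_--2|=O(1/n)$. This gives the second bound.
\end{proof}

\begin{lemma}\label{width}
Both versions of \Split\ satisfy $W\le2w+o(B^2/\sqrt n)$.
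\end{lemma}

\begin{proof}
Let $\chi_1(y)=\one[y\ge0]-\int_{-\infty}^y\chi$, which is supported on $[-\Lambda,\Lambda]$. Define
\[
Y_1(k)=V(k+\Delta(k))-V(k),\qquad Y_2=V*\chi_1 .
\]
Then $Y_2'=V-V*\chi$, so $Y_2''=V'+\Delta$. By the chain rule,
\begin{equation}\label{bias}
\Delta(k)+V'(k+\Delta(k))=Y_2''(k)+Y_1'(k)-\Delta'(k)\,V'(k+\Delta(k)).
\end{equation}
We always have $|V'|\le B$. On $\calE$, Lemma~\ref{structure}(a) therefore gives $|Y_1|\le2B^3/\Lambda$ and $|Y_2|\le\Lambda B^2$, and it bounds the last term of~\eqref{bias} by $4B^3/\Lambda^2$.

Fix $k=n/2\pm w$ and write $\upsilon=\upsilon_1+\upsilon_2$ for the two uniform summands. Averaging over $\upsilon$ turns derivatives into differences:
\[
\E_\upsilon Y_2''(k+\upsilon)=Y_2(k+1)-2Y_2(k)+Y_2(k-1),\qquad
\E_\upsilon Y_1'(k+\upsilon)=\E_{\upsilon_1}\big[Y_1(k+\upsilon_1+\tfrac12)-Y_1(k+\upsilon_1-\tfrac12)\big].
\]
By Lemma~\ref{structure}(c), on $\calE$ and up to negligible errors, the terms of each difference are values of a single function at consecutive blocks $X_j$. That function depends on $\zeta$ and $\upsilon_1$, which are independent of the data. Clip it to the bound just given for $Y_1$ or $Y_2$, and apply Lemma~\ref{blocks}. The event $\calE^c$ contributes $O(n^{-5})$. With Lemma~\ref{structure}(b) we obtain
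\[
\big|\E\,\rank(Q_{k+\upsilon})-k\big|=O\Big(\frac{\Lambda B^2}n+\frac{B^3}{\Lambda\sqrt n}+\frac{B^3}{\Lambda^2}\Big)=O\Big(b^{1/3}\frac{B^2}{\sqrt n}\Big).
\]
Except with probability $O(n^{-7})$ we have $Q_{k_L}<Q_{k_U}$. So the expected number of jittered records between the two cuts is $2w+o(B^2/\sqrt n)$. Any further original record in the released interval lies within $\theta$ of one of these cuts. For $P\in\calP_N$, no two original records are within $2\theta$ of each other, except with probability $O(n^2N\theta)=O(n^{-2})$. The further records thus add $O(1)$ to the expected width.
\end{proof}

\section{Details: Lower bounds}

Fix a private mechanism $M(d)=[L,U]$. We bound its expected width under a random population in $\calP_N$.

\subsection{A population of hidden clusters}

Let $q=\lceil n/((1-2\eta)B)\rceil$. Divide $[0,1]$ into $q$ equal blocks, and each block into $\lfloor N/q\rfloor$ equal slots. Independently in each block $i$, choose a uniformly random slot $A_i$, with midpoint $x_i$. The population puts mass $\beta_i$ uniformly on $A_i$, so it belongs to $\calP_N$.

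To choose the masses, regard $1,\dots,q$ as the first leaves of a complete binary tree of height $\lceil\log_2q\rceil$. Give the nodes independent weights $\xi_v\sim\calN(0,\ln^{-4}n)$. Let $G_i$ be the sum of the weights on the path from the root to leaf $i$, inclusive, and set $\beta_i=e^{G_i}/\sum_je^{G_j}$. Then $G_i$ has variance $O(\ln^{-3}n)$. We will use the following property of the tree.
\begin{quote}
$(*)$ For any prefix or suffix of $\{1,\dots,q\}$, adding $1$ to $O(\ln n)$ suitable weights adds its indicator vector to $G$.
\end{quote}
Let $c_i$ be the number of records in $A_i$, and put
\[
F_i=\sum_{j\le i}\beta_j,\qquad R_i=\sum_{j\le i}c_j,\qquad u_i=\frac{R_{i-1}+c_i/2-n/2}{\sigma},\qquad b_i=\sqrt n\,\beta_i .
\]

\begin{lemma}\label{hidden}
Fix a mass vector with $n\beta_i\le(1-3\eta/2)B$. Over the slots, the data and the mechanism, the probability that $L$ or $U$ lies in the closure of $A_i$ is negligible.
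\end{lemma}

\begin{proof}
By a Chernoff bound we may assume that $c_i\le(1-\eta)B$. Condition on the assignment of records to clusters. Let $d'$ be $d$ with the records of cluster $i$ replaced by $0$. Given the slots and the data, let $\pi$ and $\pi'$ be the probabilities of the event under $M(d)$ and $M(d')$. Since $M(d')$ is independent of $A_i$, we have $\E\pi'\le4/\lfloor N/q\rfloor=N^{-1+o(1)}$.

Under $\eps$-DP, group privacy gives $\pi\le N^{1-\eta}\pi'$. Under $\rho$-CDP it gives $D_a(M(d)\|M(d'))\le a(1-\eta)^2\ln N$. H\"older's inequality with $a=1/(1-\eta)$ then yields $\pi\le(N^{1-\eta}\pi')^\eta$. In both cases $\E\pi\le N^{-\eta^2+o(1)}$, using Jensen's inequality in the second. This is negligible because $\ln N/\ln n\to\infty$.
\end{proof}

\subsection{The prior is nearly flat}

For $1<i<q$, describe the mass vector by
\[
p_i=\frac{F_{i-1}}{1-\beta_i}\qquad\text{and}\qquad
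\nu_i=\Big(\beta_i,\ \big(\beta_j/F_{i-1}\big)_{j<i},\ \big(\beta_j/(1-F_i)\big)_{j>i}\Big).
\]
Given the masses, $c_i\sim\Bin(n,\beta_i)$ and $R_{i-1}\mid c_i\sim\Bin(n-c_i,p_i)$. Given $(\nu_i,c_i,R_{i-1})$, the joint law of the slots, the data and the output does not depend on $p_i$.

Let $Y_1,\dots,Y_q$ be uniformly bounded, where $Y_i$ is a function of $\beta_i$, the slots, the data and the output. Define
\[
\langle Y_i\rangle=\E\sum_{i:|u_i|\le\ln n}n\beta_iY_i .
\]

\begin{lemma}\label{flat}
There is a measure $\mu$ on pairs $(i,\nu)$, of total mass $1+O(n^{-1/2}\ln^4n)$ and supported where $(1-3\eta)b\le b_i\le(1-3\eta/2)b$, such that for all such $Y_i$,
\begin{equation}\label{palm}
\langle Y_i\rangle=\int\E_{c\sim\Bin(n,\beta_i)}\sum_{r:|u|\le\ln n}\E\big[Y_i\mid\nu_i=\nu,\ c_i=c,\ R_{i-1}=r\big]\,d\mu+O(\ln^5n),
\end{equation}
where $u=(r+c/2-n/2)/\sigma$.
\end{lemma}

\begin{proof}
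Fix $i$. The vector $y=(G_j-G_i)_{j\ne i}$ is a nondegenerate centered Gaussian vector. Let $\Omega$ be its inverse covariance matrix, and let $e_-$ and $e_+$ be the indicators of $\{j<i\}$ and $\{j>i\}$. The quantity $e^\top\Omega e$ equals $\ln^4n$ times the least squared norm of a weight vector that is mapped to $e$. By $(*)$, $e_\pm^\top\Omega e_\pm=O(\ln^5n)$. This is also the variance of the Gaussian variable $S_i^\pm=e_\pm^\top\Omega y$.

Call a mass vector \emph{typical} if $|q\beta_j-1|\le\eta/4$ and $|S_j^\pm|\le C\ln^3n$ for all $j$. For a large constant $C$, this has probability $1-O(n^{-9})$. Put $\lambda=\ln n/\sqrt n$ and $I=[1/2-\lambda,1/2+\lambda]$. Call a value $\nu$ of $\nu_i$ \emph{good} if some $p\in I$ makes the mass vector $(\nu,p)$ typical.

With $\nu$ fixed, $y=y_0+e_-\ln p+e_+\ln(1-p)$ for a fixed vector $y_0$. Changing variables, the conditional density $f(p\mid\nu)$ of $p_i$ is proportional to $e^{-y^\top\Omega y/2}/(p(1-p))$. On $I$, its logarithmic derivative is therefore
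\[
-\frac{S_i^-}p+\frac{S_i^+}{1-p}+O(1).
\]
As $p$ moves within $I$, the values $S_i^\pm$ change by $O(\lambda\ln^5n)=o(1)$. So for good $\nu$,
\begin{equation}\label{density}
f(p\mid\nu)=f(\tfrac12\mid\nu)\big(1+O(n^{-1/2}\ln^4n)\big)\qquad\text{for all }p\in I.
\end{equation}
Define $\mu(i,d\nu)=\beta_i\,f(\frac12\mid\nu)\Pr(\nu_i\in d\nu)$, restricted to good $\nu$. Its support is as claimed.

To find the total mass, let $a_i$ be the fraction of $[F_{i-1},F_i]$ that lies within $\lambda/2$ of $1/2$. Then $\sum_i\beta_ia_i=\lambda$ identically. For typical masses, $a_i>0$ implies that $p_i\in I$, and hence that $\nu_i$ is good. For good $\nu$, the function $p\mapsto a_i$ is supported in $I$ and has integral $\lambda/(1-\beta_i)$. Taking expectations and using~\eqref{density} shows that $\mu$ has mass $1+O(n^{-1/2}\ln^4n)$.

It remains to prove~\eqref{palm}. For typical masses, and also for good $\nu$, the event $c_i>B$ has negligible probability. If $c_i\le B$ and $p_i\notin I$, then $|u_i|\le\ln n$ has negligible probability by Hoeffding's inequality. At a cost of $o(1)$, we may thus restrict the $i$th term of $\langle Y_i\rangle$ to good $\nu_i$, $p_i\in I$ and $c_i\le B$. For $c\le B$ and $|u|\le\ln n$,
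\[
n\int_I\Pr\big(\Bin(n-c,p)=r\big)\,dp=1+O(B/n),
\]
because the integral over $[0,1]$ equals $1/(n-c+1)$ and the part outside $I$ is negligible. Combine this with~\eqref{density}. The sum over $r$ has $O(\sqrt n\ln n)$ bounded terms, each with relative error $O(n^{-1/2}\ln^4n)$. This gives~\eqref{palm}.
\end{proof}

We record two consequences. First, let $\Psi(u,b_i)$ be bounded, with bounded variation and Gaussian tails in $u$. The sum in~\eqref{palm} is then a Riemann sum with step $1/\sigma$, so
\begin{equation}\label{riemann}
\langle\Psi(u_i,b_i)\rangle=\sigma\iint\Psi(u,b_i)\,du\,d\mu+O(\ln^5n).
\end{equation}
Second, put $p^\pm=\frac12\pm\frac{\beta_i}{2(1-\beta_i)}$. For $c\le B$, the local limit theorem for the binomial distribution gives $\varphi(u\mp b_i)=\sigma\Pr(\Bin(n-c,p^\pm)=r)+O(n^{-1/2})$, uniformly in $r$. Hence, for events $E_i$ determined by the slots, data and output, and for a bounded function $\gamma\ge0$,
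\begin{equation}\label{null}
\big\langle\gamma(b_i)\,\varphi(u_i\mp b_i)\,\one[E_i]\big\rangle\le\sigma\int\gamma(b_i)\Pr\nolimits_{\nu,p^\pm}(E_i)\,d\mu+O(\ln^5n).
\end{equation}
Here $\Pr_{\nu,p}$ refers to the fixed mass vector $(\nu,p)$, with random slots.

For $p^-<p<p^+$ we have $F_{i-1}<1/2<F_i$, so the median lies in $A_i$. By Lemma~\ref{hidden}, except with negligible probability, the median and $x_i$ are on the same side of each endpoint. Up to negligible terms, a valid mechanism thus satisfies $\Pr_{\nu,p}(x_i\notin[L,U])\le\alpha$. An equal-tailed one satisfies $\Pr_{\nu,p}(x_i<L)\le\alpha/2$ and $\Pr_{\nu,p}(x_i>U)\le\alpha/2$. These probabilities are polynomials in $p$, so the bounds extend to $p=p^\pm$ and can be used in~\eqref{null}.

\subsection{From coverage to width}

\begin{lemma}\label{counts}
$W(M)\ge\big\langle\one[x_i\in[L,U]]\big\rangle-O(\ln^3n)$.
\end{lemma}

\begin{proof}
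Let $j_1=\#\{i:x_i<L\}$ and $j_2=\#\{i:x_i\le U\}$. By Lemma~\ref{hidden}, with probability $1-O(n^{-9})$ the interval contains every slot $A_i$ whose midpoint it contains. Hence $W(M)\ge\E[R_{j_2}-R_{j_1}]-o(1)$.

Given the counts, $\xi$ is independent of $(j_1,j_2)$, and its density is proportional to the prior density times $\prod_i\beta_i^{c_i}$. Differentiate in the direction that $(*)$ provides for the prefix $\{1,\dots,j\}$. The log-likelihood has derivative $R_j-nF_j$. The log-prior has derivative $-T_j$, where $T_j$ is $\ln^4n$ times a sum of $O(\ln n)$ weights. Integration by parts gives
\[
\E[R_j-nF_j\mid\text{counts}]=\E[T_j\mid\text{counts}].
\]
Each $T_j$ is centered Gaussian with variance $O(\ln^5n)$. For either of the random indices $j=j_1,j_2$, it follows that $|\E[R_j-nF_j]|\le\E\max_i|T_i|=O(\ln^3n)$. Finally, $n\E[F_{j_2}-F_{j_1}]\ge\langle\one[x_i\in[L,U]]\rangle$.
\end{proof}

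\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Valid mechanisms.} Let $\bar\varphi_i(u)=\frac12(\varphi(u-b_i)+\varphi(u+b_i))$. For $b_i\le1$ this density decreases in $|u|$. Put $t_i=\bar\varphi_i(\cv(b_i))$ when $b_i\le1$, and $t_i=1$ otherwise, so that $t_i$ is bounded below. Pointwise,
\[
\one[x_i\in[L,U]]+\one[x_i\notin[L,U]]\,\frac{\bar\varphi_i(u_i)}{t_i}\ \ge\ \min\Big\{1,\frac{\bar\varphi_i(u_i)}{t_i}\Big\}.
\]
On the support of $\mu$, the right side has integral $2\cv(b_i)+\alpha/t_i$ in $u_i$. Apply $\langle\cdot\rangle$, using~\eqref{riemann} on the right and~\eqref{null} for the second term on the left. The terms $\alpha/t_i$ cancel, and we are left with
\[
\big\langle\one[x_i\in[L,U]]\big\rangle\ge2\sigma\int\cv(b_i)\,d\mu-O(\ln^5n)\ge\sqrt n\,\cv((1-3\eta)b)-O(\ln^5n).
\]
Lemma~\ref{counts} gives the first bound.

\emph{Equal-tailed mechanisms.} Define
\[
Y_i=\one[x_i\in[L,U]]+\one[x_i>U]\,\frac{\varphi(u_i-b_i)}{\varphi(z)}+\one[x_i<L]\,\frac{\varphi(u_i+b_i)}{\varphi(z)},
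\qquad
\Psi_i=\min\Big\{1,\frac{\varphi(|u_i|-b_i)}{\varphi(z)}\Big\}.
\]
With probability $1-O(n^{-9})$, all the $c_i$ and $n\beta_i$ lie in $[B/2,B]$. The $u_i$ then increase in steps of size between $b$ and $2b$. We claim that on this event
\begin{equation}\label{claim}
\sum_{i:|u_i|\le\ln n}n\beta_i(Y_i-\Psi_i)\ge0 .
\end{equation}
Call $i$ \emph{misplaced} if $x_i>U$ and $u_i<0$, or if $x_i<L$ and $u_i>0$. Every other index has $Y_i\ge\Psi_i$, so~\eqref{claim} holds if no index is misplaced. A misplaced index has $Y_i-\Psi_i\ge-O(b\,e^{-u_i^2/4})$, so all misplaced indices together contribute at least $-O(B)$.

Suppose that some $i$ has $x_i>U$ and $u_i<0$; the other case is symmetric. Then every $j$ with $0\le u_j\le z/2$ also has $x_j>U$, and so $Y_j-\Psi_j\ge\varphi(z/2)/\varphi(z)-1>0$. The number of such $j$ is of order $1/b$. They contribute at least a constant times $B/b=\sqrt n$, which outweighs $O(B)$. This proves~\eqref{claim}.

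It follows that $\langle Y_i\rangle\ge\langle\Psi_i\rangle-o(1)$. For $b_i\le z$, the function $\Psi_i$ has integral $2(z+b_i)+\alpha/\varphi(z)$ in $u_i$. Apply~\eqref{riemann} to $\Psi_i$, and apply~\eqref{null} with the bound $\alpha/2$ to each of the last two terms of $Y_i$. We obtain
\[
\big\langle\one[x_i\in[L,U]]\big\rangle\ge2\sigma\int(z+b_i)\,d\mu-O(\ln^5n)\ge z\sqrt n+(1-3\eta)B-O(\ln^5n).
\]
Lemma~\ref{counts} gives the second bound.
\end{proof}

\end{document}
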